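# Last-iterate convergence of a parallelizable augmented Lagrangian method, with or without dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method SDM-GS-ALM of Boland, Christiansen, Dandurand, Eberhard and Oliveira computes Lagrangian bounds by combining simplicial decomposition, Gauss–Seidel sweeps and a serious step condition. Its convergence theorem assumes a dual solution and gives no rate. We remove that assumption without changing the algorithm: whenever the convexified problem is feasible, the bounds converge to its value and every primal limit point is optimal. If the objective has a Lipschitz gradient and a dual solution exists, the errors of the current primal iterate are $O(k^{-1/3})$. The best previous last-iterate bound known to us is $O(k^{-1/6})$, for a special case with linear objective. Without a dual solution we obtain a family of rates that covers all feasible semialgebraic problems with Lipschitz gradient. These rates are independent of the dimension, and their exponents are sharp among such bounds. The main tool is that the quantity in the termination test never exceeds an earlier value by more than a factor $9/\gamma^4$, where $\gamma$ is the serious step parameter.

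## 1 Introduction and Background

We consider the problem

$$\zeta:=\min_{x,z}\{f(x): Qx=z,\ x\in C,\ z\in Z\},\qquad C:=\operatorname{conv}(X).\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $X\subset\mathbb R^n$ is nonempty and compact, $Q\in\mathbb R^{q\times n}$, and $Z\subseteq\mathbb R^q$ is a linear subspace. We put $\zeta=+\infty$ if (1) is infeasible. The set $X$ need not be convex and is accessed through linear minimization.

Let $P$ be the orthogonal projector onto $Z$, and let $r(x):=Qx-PQx$. The dual function is

$$\phi^C(\omega):=\min_{x\in C}\{f(x)+\omega^\top r(x)\},\qquad \omega\in Z^\perp .$$

It is concave, continuous and at most $\zeta$. A *dual solution* is an $\omega^*\in Z^\perp$ with $\phi^C(\omega^*)=\zeta$.

Boland et al. [1] introduced the augmented Lagrangian (AL) method SDM-GS-ALM for this pair of problems. Their main result [1, Proposition 4] assumes that a dual solution exists. It concludes that the multipliers converge to one and that all limit points of the primal iterates solve (1). Two questions remain.

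**Dual attainment:** Feasibility does not guarantee a dual solution. If $X$ is the circle $(x_1-1)^2+x_2^2=1$, with $f(x)=x_2$, $Qx=x_1$ and $Z=\{0\}$, then $\phi^C(\omega)=\omega-\sqrt{1+\omega^2}<0=\zeta$. On such problems the multipliers diverge, and a vanishing residual does not by itself imply an optimal objective value. Are the primal limit points still optimal?

**Accuracy of the current iterate:** The algorithm returns its last primal iterate. How accurate is that iterate after $k$ linear subproblems?

Proposition 3 answers both questions, for any number of Gauss–Seidel (GS) sweeps and every trimming of the inner approximation allowed in [1]. It also permits inexact linear subproblems, an extension proposed in [1]. For the rates we use the condition

$$f(x)\ge\zeta-H\|r(x)\|^\theta\quad\text{for all }x\in C,\tag{2}$$

where $\zeta<\infty$, $H\ge0$ and $\theta\in(0,1]$. If $\omega^*$ is a dual solution, (2) holds with $\theta=1$ and $H=\|\omega^*\|$. In the example above it holds with $\theta=1/2$. When $\nabla f$ is Lipschitz, we show that the residual is $O(k^{-1/(4-\theta)})$ and that the errors in the objective and the bound are $O(k^{-\theta/(4-\theta)})$.

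For linear $f$ and $Z=\{0\}$, SDM-GS-ALM is a proximal bundle method applied to the dual. With a fixed penalty and a dual solution, the dual complexity $O(\epsilon^{-3})$ of that method is due to Kiwiel [2]; see also Díaz and Grimmer [3]. The closest primal results are those of Liao and Zheng [4, Theorems 4 and 5]. They treat this special case under Slater's condition, and also allow the current point to be discarded after a serious step. The iteration bounds for primal accuracy $\epsilon$ compare as follows.

| | Liao and Zheng [4] | This paper |
|---|---|---|
| Fixed penalty | $O(\epsilon^{-6})$, or $O(\epsilon^{-3})$ after averaging | $O(\epsilon^{-3})$, last iterate |
| Penalty tuned to $\epsilon$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$, last iterate (bounded dual solution set) |
| No dual solution | not covered | $O(\epsilon^{-(4-\theta)/\theta})$, last iterate |

Convergence of the *bounds* without dual attainment is classical for bundle methods [5]. The primal recovery results known to us for that case pass to a subsequence or an average; see Feltenmark and Kiwiel [6]. Conditional gradient AL methods whose penalty tends to infinity attain the primal rate $O(k^{-1/2})$ when a dual solution exists [7]. Our results concern a fixed penalty, and match that order when the penalty is tuned.

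For the exact AL method, last-iterate results follow from the monotonicity of the proximal point residual [8]. Analyses of inexact AL methods, including ones without multipliers, prescribe tolerances that decay fast enough [9, 10]. The serious step condition controls only a relative error, and the usual estimate lets the subproblem gap grow by a factor $3-2\gamma$ at *each* serious step [11, Proposition 4.1]. We show that these increases cannot accumulate. Our argument uses other iterates as comparison points within a window, a device familiar from the last-iterate analysis of subgradient methods [12]. Here both ends of the window are used, so that all cross terms cancel.

Section 2 studies an arbitrary sequence of serious steps. Section 3 applies the results to SDM-GS-ALM. Section 4 shows that the exponents are sharp, and Section 5 concludes.

## 2 An AL framework with a serious step condition

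Fix $\rho>0$ and $\gamma\in(0,1)$. We consider a finite or infinite sequence of steps. Step $i\ge1$ uses a point $\bar x_i\in C$ to pass from a pair $(\bar\omega_i,\beta_i)\in Z^\perp\times\mathbb R$ to a pair $(\bar\omega_{i+1},\beta_{i+1})$. Write

$$\bar r_i:=r(\bar x_i),\qquad \bar e_i:=f(\bar x_i)+\bar\omega_i^\top\bar r_i-\beta_i,\qquad \bar v_i:=\bar e_i+\rho\|\bar r_i\|^2 .$$

We assume that all pairs and all steps satisfy

$$\beta_i\le\phi^C(\bar\omega_i),\qquad \bar\omega_{i+1}=\bar\omega_i+\rho\bar r_i,\qquad \beta_{i+1}-\beta_i\ge\gamma\bar v_i.\tag{3}$$

Nothing is assumed about how $\bar x_i$ is found. Note that $\bar e_i\ge0$, so $\beta_i$ is nondecreasing.

The first lemma is an approximate Hermite–Hadamard inequality for the sequence of bounds.

**Lemma 1.** *For any steps $a\le j$,*

$$2\sum_{i=a}^j(\beta_{j+1}-\beta_i)\le\Big(j-a+1+\frac2\gamma\Big)(\beta_{j+1}-\beta_a).\tag{4}$$

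*Proof.* For every step $i$ and every pair $l$,

$$\beta_l\le\phi^C(\bar\omega_l)\le f(\bar x_i)+\bar\omega_l^\top\bar r_i=\beta_i+\bar e_i+(\bar\omega_l-\bar\omega_i)^\top\bar r_i .$$

For $a\le i\le j$, the choices $l=j+1$ and $l=a$ give

$$\beta_{j+1}-\beta_i\le\bar e_i+\rho\sum_{t=i}^{j}\bar r_t^\top\bar r_i,\qquad \beta_a-\beta_i\le\bar e_i-\rho\sum_{t=a}^{i-1}\bar r_t^\top\bar r_i .$$

Add these inequalities and sum over $i=a,\dots,j$. Each inner product with two distinct indices occurs once with each sign. Hence

$$\sum_{i=a}^j(\beta_{j+1}+\beta_a-2\beta_i)\le\sum_{i=a}^j\big(2\bar e_i+\rho\|\bar r_i\|^2\big)\le2\sum_{i=a}^j\bar v_i\le\frac2\gamma(\beta_{j+1}-\beta_a).$$

Adding $(j-a+1)(\beta_{j+1}-\beta_a)$ to both sides gives (4). ∎

The next result bounds the last step of a window, first by the average gain over the window and then by information available at its start.

**Proposition 1.** *For any steps $a\le j$,*

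$$\bar v_j\le\frac{3}{\gamma^3}\,\frac{\beta_{j+1}-\beta_a}{j-a+2}.\tag{5}$$

*Moreover, for every $x\in C$,*

$$\bar v_j\le\frac3{\gamma^4}\Big(f(x)+\bar\omega_a^\top r(x)-\beta_a+\rho\|r(x)\|^2\Big).\tag{6}$$

*Proof.* Fix $j$. For $i\le j$ put

$$A_i:=\beta_{j+1}-\beta_i,\qquad B_i:=\sum_{t=i}^jA_t,\qquad T_i:=j-i+1+2/\gamma .$$

Lemma 1 says that $2B_i\le T_iA_i$. For $i<j$ it follows that

$$B_{i+1}=B_i-A_i\le\frac{T_i-2}{T_i}B_i .$$

Since $T_{i+1}=T_i-1$, the ratio $B_i/(T_i(T_i-1))$ is nonincreasing in $i$. As $B_j=A_j$, we obtain

$$\frac{A_j}{T_j(T_j-1)}\le\frac{B_a}{T_a(T_a-1)}\le\frac{A_a}{2(T_a-1)}.$$

Now $A_j\ge\gamma\bar v_j$, $\;T_j(T_j-1)/2=(2+\gamma)/\gamma^2\le3/\gamma^2$, and $T_a-1\ge j-a+2$. This proves (5).

For (6), put $N:=j-a+1$, $r:=r(x)$ and $e:=f(x)+\bar\omega_a^\top r-\beta_a\ge0$. By the Cauchy–Schwarz inequality and (3),

$$\|\bar\omega_{j+1}-\bar\omega_a\|^2\le\rho N\sum_{i=a}^j\bar v_i\le\frac{\rho NA_a}\gamma .$$

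From $\beta_{j+1}\le f(x)+\bar\omega_{j+1}^\top r$ we then get

$$A_a\le e+\|r\|\sqrt{\rho NA_a/\gamma}\le e+\frac{A_a}2+\frac{N\rho\|r\|^2}{2\gamma}.$$

Thus $A_a\le(N+1)(e+\rho\|r\|^2)/\gamma$. Substituting this in (5) gives (6). ∎

We can now compare the decay of the residuals with the growth of the multipliers.

**Lemma 2.** *Suppose that $\zeta<\infty$.*

(a) *If there are infinitely many steps, then $\sum_j\bar v_j<\infty$, $\;\bar v_j=o(1/j)$ and $\|\bar\omega_{j+1}\|=o(\sqrt j)$.*

(b) *If (2) holds, then every step $j$ satisfies*

$$\bar v_j\le c\,j^{-2/(2-\theta)},\qquad\|\bar\omega_{j+1}\|\le c\,j^{(1-\theta)/(2-\theta)},$$

*where $c$ depends only on $\rho,\gamma,\theta$ and upper bounds for $H$, $\|\bar\omega_1\|$ and $\zeta-\beta_1$.*

*Proof.* By (3), $\sum_j\bar v_j\le(\zeta-\beta_1)/\gamma$.

(a) The sequence $\beta_j$ converges, so (5) with $a=\lceil j/2\rceil$ gives $j\bar v_j\to0$. Hence $\|\bar r_j\|=o(j^{-1/2})$. Summing the multiplier updates gives $\|\bar\omega_{j+1}\|=o(\sqrt j)$.

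(b) For any $\omega\in Z^\perp$ we have $(\bar\omega_i-\omega)^\top\bar r_i\le\beta_i+\bar e_i-\phi^C(\omega)$. Therefore, whether or not (2) holds,

$$\|\bar\omega_{i+1}-\omega\|^2\le\|\bar\omega_i-\omega\|^2+2\rho\big(\beta_i-\phi^C(\omega)+\bar v_i\big).\tag{7}$$

Fix $j$. Let $y$ minimize $f+\frac j2\|r(\cdot)\|^2$ over $C$, and put $t:=\|r(y)\|$ and $\omega:=j\,r(y)$. Comparison with a solution of (1), together with (2), gives

$$\zeta-Ht^\theta+\tfrac j2t^2\le f(y)+\tfrac j2t^2\le\zeta .$$

Hence $t\le(2H/j)^{1/(2-\theta)}$. The optimality condition at $y$ shows that $y$ also minimizes $f+\omega^\top r(\cdot)$ over $C$. Consequently

$$\|\omega\|=O\big(j^{(1-\theta)/(2-\theta)}\big),\qquad\zeta-\phi^C(\omega)\le Ht^\theta=O\big(j^{-\theta/(2-\theta)}\big).$$

Summing (7) over $i\le j$ and using $\beta_i\le\beta_j$ yields

$$\|\bar\omega_{j+1}-\omega\|^2+2\rho j(\zeta-\beta_j)\le\|\bar\omega_1-\omega\|^2+2\rho j\big(\zeta-\phi^C(\omega)\big)+\frac{2\rho}\gamma(\zeta-\beta_1).$$

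The right side is $O(j^{2(1-\theta)/(2-\theta)})$. This proves the bound on $\|\bar\omega_{j+1}\|$, and also that $\zeta-\beta_j=O(j^{-\theta/(2-\theta)})$. Finally, apply (5) with $a=\lceil j/2\rceil$ and $\beta_{j+1}\le\zeta$. All implied constants have the stated dependence. ∎

## 3 Main algorithm and its convergence

The augmented Lagrangian is

$$L_\rho(x,z,\omega):=f(x)+\omega^\top Qx+\tfrac\rho2\|Qx-z\|^2 .$$

The parameter $\sigma\in(0,1]$ below is the relative accuracy of the linear subproblems.

**Algorithm 1 (SDM-GS-ALM).** Start from $x^0\in C$, $z^0=PQx^0$, $\omega^1\in Z^\perp$, a number $\check\phi^1\le\phi^C(\omega^1)$, and a closed set $D^1$ with $x^0\in D^1\subseteq C$. For $k=1,2,\dots$:

1. Starting from $(x^{k-1},z^{k-1})$, perform any positive finite number of GS sweeps
$$x\leftarrow\operatorname*{argmin}_{x'\in D^k}L_\rho(x',z,\omega^k),\qquad z\leftarrow PQx .$$
Call the result $(x^k,z^k)$.
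2. Put $r^k:=Qx^k-z^k$, $\;\tilde\omega^k:=\omega^k+\rho r^k$ and $v_k:=f(x^k)+(\tilde\omega^k)^\top r^k-\check\phi^k$. Stop if $v_k=0$.
3. With $g^k:=\nabla f(x^k)+Q^\top\tilde\omega^k$, find $\hat x^k\in X$ and a number $\Gamma_k$ such that
$$\max_{x\in X}(g^k)^\top(x^k-x)\le\Gamma_k,\qquad(g^k)^\top(x^k-\hat x^k)\ge\sigma\Gamma_k .$$
4. If $v_k-\Gamma_k\ge\gamma v_k$, take a *serious step*: $\omega^{k+1}:=\tilde\omega^k$ and $\check\phi^{k+1}:=\check\phi^k+v_k-\Gamma_k$. Otherwise take a *null step*: $\omega^{k+1}:=\omega^k$ and $\check\phi^{k+1}:=\check\phi^k$.
5. Choose any closed set $D^{k+1}$ with $[x^k,\hat x^k]\subseteq D^{k+1}\subseteq C$.

**Remark 1.** For $\sigma=1$ this is Algorithm 3 of [1] with fixed penalty and zero tolerance, up to a shift in the index of $\omega$. The initialization in [1] produces starting data of the required form. Thus the decomposition of Steps 1 and 3 over blocks is unaffected.

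Define

$$e_k:=f(x^k)+(\omega^k)^\top r^k-\check\phi^k,\qquad w_k:=L_\rho(x^k,z^k,\omega^k)-\check\phi^k .$$

Then $v_k=e_k+\rho\|r^k\|^2$ and $w_k=e_k+\frac\rho2\|r^k\|^2$. For $\alpha\in[0,1]$, let

$$\mu(\alpha):=\max_{x,y\in C}\Big\{f(x+\alpha(y-x))-f(x)-\alpha\nabla f(x)^\top(y-x)+\tfrac{\rho\alpha^2}2\|Q(y-x)\|^2\Big\}.$$

Uniform continuity of $\nabla f$ on $C$ gives $\mu(\alpha)=o(\alpha)$ as $\alpha\downarrow0$. If $\nabla f$ is $L$-Lipschitz on $C$, we fix a positive number

$$M\ge L\operatorname{diam}(C)^2+\rho\operatorname{diam}(QC)^2,$$

so that $\mu(\alpha)\le M\alpha^2/2$.

**Lemma 3.** *For every $k$ we have $\check\phi^k\le\phi^C(\omega^k)$, $\;e_k\ge0$ and $w_k\le v_k\le2w_k$. At a serious step,*

$$w_{k+1}\le\Gamma_k+\tfrac\rho2\|r^k\|^2\le\tfrac32v_k.\tag{8}$$

*At a null step, for every $\alpha\in[0,1]$,*

$$w_{k+1}\le w_k-\alpha\sigma(1-\gamma)v_k+\mu(\alpha).\tag{9}$$

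*In particular, null steps do not increase $w_k$.*

*Proof.* A linear function has the same maximum over $X$ and over $C$. By convexity of $f$, every $x\in C$ therefore satisfies

$$f(x)+(\tilde\omega^k)^\top r(x)\ge f(x^k)+(\tilde\omega^k)^\top r^k+(g^k)^\top(x-x^k)\ge\check\phi^k+v_k-\Gamma_k .$$

Induction gives $\check\phi^k\le\phi^C(\omega^k)$. Hence $e_k\ge0$ and $w_k\le v_k\le2w_k$.

The first $x$-update of iteration $k+1$ minimizes over a set containing $[x^k,\hat x^k]$, and the later updates do not increase $L_\rho$. Thus

$$w_{k+1}\le L_\rho\big(x^k+\alpha(\hat x^k-x^k),z^k,\omega^{k+1}\big)-\check\phi^{k+1}.$$

At a serious step, take $\alpha=0$ and use $\Gamma_k\le v_k$ to obtain (8). At a null step, (9) follows from $g^k=\nabla_xL_\rho(x^k,z^k,\omega^k)$ and $\Gamma_k>(1-\gamma)v_k$. ∎

If $v_k=0$, then $r^k=0$ and $f(x^k)=\check\phi^k$, so $x^k$ and $\omega^k$ are optimal. We assume from now on that this never happens.

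By Lemma 3, the serious steps, numbered consecutively, satisfy (3) with $(\bar\omega_1,\beta_1)=(\omega^1,\check\phi^1)$. If exactly $j\ge1$ serious steps precede iteration $k$, the lemma also gives

$$\omega^k=\bar\omega_{j+1},\qquad\rho\|r^k\|^2\le v_k\le3\bar v_j.\tag{10}$$

**Proposition 2.** *Let $\Lambda:=9/\gamma^4$. Then $v_l\le\Lambda v_k$ whenever $l\ge k$.*

*Proof.* If none of the iterations $k,\dots,l-1$ is serious, then $v_l\le2w_l\le2w_k\le2v_k$. Otherwise, let the serious steps among them have the numbers $a,\dots,j$. Then $(\bar\omega_a,\beta_a)=(\omega^k,\check\phi^k)$, so (6) with $x=x^k$ gives $\bar v_j\le3v_k/\gamma^4$. By (10), $v_l\le3\bar v_j$. ∎

The next lemma uses this property to count all iterations, null steps included. Write $\delta_k:=\zeta-\check\phi^k$.

**Lemma 4.** *Suppose that $\zeta<\infty$ and that $\nabla f$ is Lipschitz on $C$. Then $\sum_kv_k^2<\infty$. If, in addition, $\delta_l\le\psi(v_l)$ for all $l$ and some nondecreasing $\psi\ge0$, then for every $k$,*

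$$k\le\frac1{c_0\gamma}\sum_{s\in S_k}\big(2s+\psi(2s)\big)\Big(\frac1s+\frac M{s^2}\Big).\tag{11}$$

*Here $c_0:=\min\{\gamma,\sigma^2(1-\gamma)^2/2\}$, and $S_k$ consists of the numbers $2^iv_k/\Lambda$, $i=0,1,\dots$, that do not exceed $\Lambda v_1$.*

*Proof.* Put $W_l:=w_l+\delta_l/\gamma\ge0$. We claim that

$$W_{l+1}\le W_l-c_0\min\{v_l,\ v_l^2/M\}.\tag{12}$$

At a null step, use (9) with $\alpha=\min\{1,\sigma(1-\gamma)v_l/M\}$. At a serious step, (8) gives $w_{l+1}\le w_l+(1-\gamma)v_l$, while $\delta_{l+1}\le\delta_l-\gamma v_l$. Hence $W_{l+1}\le W_l-\gamma v_l$. This proves (12). Since $v_l\le\Lambda v_1$, it follows that $\sum_lv_l^2<\infty$.

By Proposition 2, all of $v_1,\dots,v_k$ lie in $[v_k/\Lambda,\Lambda v_1]$. Each therefore lies in $[s,2s)$ for some $s\in S_k$. At the first iteration $l$ with $v_l\in[s,2s)$, we have $W_l\le(2s+\psi(2s))/\gamma$. Every such iteration lowers the nonnegative, nonincreasing sequence $W$ by at least $c_0\min\{s,s^2/M\}$. This bounds the number of these iterations, and summing over $s$ gives (11). ∎

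We now state the main result. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on $\rho,\gamma,\sigma,\theta$ and upper bounds for $H$, $M$, $\|\omega^1\|$, $\delta_1$ and $v_1$. There is no further dependence on the dimension, the number of sweeps or the sets $D^k$.

**Proposition 3.** *Let the iterates be generated by Algorithm 1.*

(a) *If (1) is feasible, then*

$$\check\phi^k\to\zeta,\qquad f(x^k)\to\zeta,\qquad Qx^k-z^k\to0 .$$

*The sequence $\{(x^k,z^k)\}$ is bounded, and all of its limit points solve (1). If a dual solution exists, $\omega^k$ converges to one. Otherwise $\|\omega^k\|\to\infty$.*

(b) *If (1) is feasible and $\nabla f$ is Lipschitz on $C$, then $\|Qx^k-z^k\|=o(k^{-1/4})$. If (2) also holds, then for every $k\ge1$,*

$$\|Qx^k-z^k\|\lesssim k^{-1/(4-\theta)},\qquad|f(x^k)-\zeta|+(\zeta-\check\phi^k)\lesssim k^{-\theta/(4-\theta)}.\tag{13}$$

*In particular, all three errors are $O(k^{-1/3})$ when a dual solution exists.*

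(c) *If (1) is infeasible, then $\check\phi^k\to+\infty$ and $\omega^k/\|\omega^k\|\to r^*/\|r^*\|$, where $r^*\ne0$ is the point of least norm in $r(C)$.*

*Proof.* We first observe that $v_k\to0$ if there are only finitely many serious steps. In that case $w_k$ eventually decreases to a limit $w_\infty\ge0$. If $w_\infty>0$, then (9) with a small fixed $\alpha$ gives a fixed positive decrease at every later iteration, which is impossible.

(a) We claim that

$$v_k\to0\quad\text{and}\quad\|\omega^k\|\,\|r^k\|\to0.\tag{14}$$

With finitely many serious steps, this follows from the observation, because $\omega^k$ is eventually constant. Otherwise, let $j=j(k)\to\infty$ be the number of serious steps before iteration $k$. Lemma 2(a) and (10) give $v_k=o(1/j)$, $\|r^k\|=o(j^{-1/2})$ and $\|\omega^k\|=o(j^{1/2})$. This proves (14).

The bounds $\check\phi^k$ increase to some $\beta\le\zeta$. By (14) and the identity

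$$f(x^k)-\check\phi^k=e_k-(\omega^k)^\top r^k,\tag{15}$$

we have $f(x^k)\to\beta$. The points $(x^k,z^k)=(x^k,PQx^k)$ lie in a compact set, and $r^k\to0$. Every limit point is thus feasible for (1) and has objective value $\beta$. Hence $\beta=\zeta$, and every limit point is optimal.

Since $\check\phi^k\le\phi^C(\omega^k)\le\zeta$, every limit point of $\{\omega^k\}$ is a dual solution. If there is no dual solution, it follows that $\|\omega^k\|\to\infty$. If there is one, then (7) and $\sum_i\bar v_i<\infty$ show that $\|\omega^k-\omega^*\|$ converges for every dual solution $\omega^*$. The sequence is then bounded, and choosing $\omega^*$ to be one of its limit points proves convergence.

(b) By Proposition 2 and Lemma 4,

$$\frac k2\,v_k^2\le\Lambda^2\sum_{k/2\le l\le k}v_l^2\to0 .$$

Since $\rho\|r^k\|^2\le v_k$, this gives $\|r^k\|=o(k^{-1/4})$.

Now assume (2). Proposition 2 gives $v_k\lesssim1$. If $j\ge1$ serious steps precede iteration $k$, then Lemma 2(b) and (10) give

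$$\|\omega^k\|\,v_k^{(1-\theta)/2}\lesssim j^{(1-\theta)/(2-\theta)}\,j^{-(1-\theta)/(2-\theta)}=1 .$$

The left side is also $\lesssim1$ when $j=0$, since then $\omega^k=\omega^1$. Therefore $\|\omega^k\|\|r^k\|\lesssim v_k^{\theta/2}$. From (15) and (2),

$$f(x^k)-\zeta\le f(x^k)-\check\phi^k\lesssim v_k^{\theta/2},\qquad\zeta-f(x^k)\le H\|r^k\|^\theta\lesssim v_k^{\theta/2}.$$

Together these give

$$|f(x^k)-\zeta|+\delta_k\lesssim v_k^{\theta/2}.\tag{16}$$

Apply Lemma 4 with $\psi(s)$ a constant multiple of $s^{\theta/2}$. Since $s\lesssim1$ on $S_k$, each term in (11) is $\lesssim s^{\theta/2-2}$. Summing the geometric series gives $k\lesssim v_k^{\theta/2-2}$, that is, $v_k\lesssim k^{-2/(4-\theta)}$. Now (13) follows from (16) and $\rho\|r^k\|^2\le v_k$.

(c) Here $v_k\ge\rho\|r^*\|^2>0$. By the initial observation there are infinitely many serious steps. Each raises the bound by at least $\gamma\rho\|r^*\|^2$, so $\check\phi^k\to\infty$.

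Choose $x^*\in C$ with $r(x^*)=r^*$. From $\beta_i\le f(x^*)+\bar\omega_i^\top r^*$ we obtain

$$\bar\omega_i^\top(\bar r_i-r^*)\le\bar e_i+f(x^*)-f(\bar x_i).$$

The right side is bounded above, because $\bar e_i\le\Lambda v_1$. Put $u_i:=\bar\omega_i-\rho i\,r^*$. Minimality of $r^*$ gives $(r^*)^\top(\bar r_i-r^*)\ge0$, so $u_i^\top(\bar r_i-r^*)$ is also bounded above. Since $u_{i+1}=u_i+\rho(\bar r_i-r^*)$ and the residuals are bounded, $\|u_i\|^2=O(i)$. Hence $\bar\omega_i/(\rho i)\to r^*$. ∎

**Remark 2.** Condition (2) holds for some $\theta$ whenever (1) is feasible and $f$ and $X$ are semialgebraic. The Łojasiewicz inequality [13, Section 2.6] states that if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|^N\le c|h|$ for some $c$ and some integer $N\ge1$. Apply it on $C$ with $g=\max\{\zeta-f,0\}$ and $h=\|r(\cdot)\|$.

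### 3.1 Penalty choice and workload

Fewer linear subproblems are needed in two situations. The second includes bounded mixed-integer linear sets $X$. It rests on quadratic growth of the dual, a mechanism used for related methods in [3, 14].

**Proposition 4.** *Suppose that (1) is feasible and that $\nabla f$ is Lipschitz on $C$.*

(a) *Let the set of dual solutions be nonempty and bounded. Fix $\omega^1$ and $\check\phi^1$, and for $\epsilon\in(0,1]$ use $\rho=1/\epsilon$. There is a constant $c$, independent of $\epsilon$, such that every $k\ge c\epsilon^{-2}$ satisfies*

$$\|r^k\|+|f(x^k)-\zeta|+\delta_k\le c\epsilon .$$

(b) *If $C$ is a polytope, then for every fixed $\rho$ we have $\delta_k=O(1/k)$ and $\|r^k\|+|f(x^k)-\zeta|=O(k^{-1/2})$.*

*Proof.* Any dual solution $\omega^*$ satisfies $\zeta\le f(x^k)+(\omega^*)^\top r^k$. With (15), this gives

$$\delta_k\le v_k+\|\omega^k-\omega^*\|\sqrt{v_k/\rho},\qquad|f(x^k)-\zeta|\le v_k+\max\{\|\omega^k\|,\|\omega^*\|\}\sqrt{v_k/\rho}.\tag{17}$$

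(a) A continuous concave function with a nonempty bounded set of maximizers has bounded superlevel sets. Since $\phi^C(\omega^k)\ge\check\phi^1$, the multipliers are bounded independently of $\rho$. By (17), Lemma 4 applies with $\psi(s)=s+c'\sqrt{s\epsilon}$, where $c'$ is independent of $\epsilon$. Also $v_1=O(1/\epsilon)$, and we may take $M=O(1/\epsilon)$.

Suppose $v_k>\epsilon$. Then $S_k$ has $O(1+\log(1/\epsilon))$ elements, all greater than $\epsilon/\Lambda$. For these elements $\psi(2s)=O(s)$, so (11) gives

$$k=O\Big(\sum_{s\in S_k}(1+M/s)\Big)=O(\epsilon^{-2}).$$

For all larger $k$ we therefore have $v_k\le\epsilon$ and $\|r^k\|\le\epsilon$. The claim follows from (17).

(b) Let $x^*$ solve (1), and define

$$G(\omega):=\max_{x\in C}\big\{\nabla f(x^*)^\top(x^*-x)-\omega^\top r(x)\big\},\qquad\omega\in Z^\perp .$$

This is a nonnegative polyhedral convex function. The point $x^*$ minimizes $\nabla f(x^*)^\top x$ over the feasible polytope, so linear programming duality shows that $\Omega:=\{\omega\in Z^\perp:G(\omega)\le0\}$ is nonempty. By convexity of $f$, its elements are dual solutions.

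Hoffman's theorem [15] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the largest violation. Hence $\operatorname{dist}(\omega,\Omega)=O(G(\omega))$.

Moving from $x^*$ toward a maximizer in the definition of $G(\omega^k)$ gives

$$\phi^C(\omega^k)\le\zeta-\alpha G(\omega^k)+M\alpha^2/2\quad\text{for all }\alpha\in[0,1].$$

Thus $2\delta_k\ge\min\{G(\omega^k),G(\omega^k)^2/M\}$. As $\delta_k\le\delta_1$, it follows that $\operatorname{dist}(\omega^k,\Omega)=O(\sqrt{\delta_k})$.

The first inequality in (17) now gives $\delta_k=O(v_k)$. Lemma 4 with a linear $\psi$ yields $v_k=O(1/k)$. The multipliers are bounded by Proposition 3(a), so the remaining claims follow from (17) and $\rho\|r^k\|^2\le v_k$. ∎

## 4 Worst-case instances

We show that none of the exponents in (13) can be improved, even if $f$ is linear, the subproblems are solved exactly and no point is discarded. The construction adapts the simplex example used in lower bounds for the Frank–Wolfe method [16].

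**Proposition 5.** *Fix $\rho>0$, $\gamma\in(0,1)$ and $\theta\in(0,1]$. For an integer $K\ge1$, put*

$$s:=\min\{1,\gamma/(4\rho)\}\,K^{-1/(4-\theta)} .$$

*There is an instance satisfying (2), with $H=1$, $M=2\rho$, $\omega^1=0$, $\delta_1\le1$ and $v_1\le2\rho$, on which Algorithm 1 with $\sigma=1$ and $D^{k+1}=\operatorname{conv}(D^k\cup\{\hat x^k\})$ has*

$$\|r^K\|\ge s,\qquad|f(x^K)-\zeta|=s^\theta,\qquad\zeta-\check\phi^K\ge s^\theta/2 .$$

*Proof.* Let $u_1,\dots,u_{K+1}$ be the unit vectors of $\mathbb R^{K+1}$. Let $X\subset\mathbb R\times\mathbb R\times\mathbb R^{K+1}$ consist of

$$p_0:=(s^\theta,0,0),\qquad p_i:=(0,s,u_i),\quad i=1,\dots,K+1 .$$

Let $f$ be the first coordinate, let $Q$ delete that coordinate, and let $Z=\{0\}$. The only feasible point is $p_0$, so $\zeta=s^\theta\le1$. A point of $C$ with total weight $t$ on $p_1,\dots,p_{K+1}$ satisfies

$$\zeta-f(x)=ts^\theta\le(ts)^\theta\le\|r(x)\|^\theta .$$

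Thus (2) holds with $H=1$. Also $\operatorname{diam}(QC)^2\le2$, so we may take $M=2\rho$.

Start with $x^0=p_1$, $D^1=\{p_1\}$, $\omega^1=0$ and $\check\phi^1=0$. Suppose that $j$ serious steps precede iteration $k\le K$. We show by induction that, after relabeling unused points,

$$D^k=\operatorname{conv}\{p_1,\dots,p_k\},\qquad\check\phi^k=\rho s^2j,\qquad\omega^k=(\rho sj,\,y),$$

where $y$ is supported on its first $k$ coordinates, $\sum_iy_i=\rho j$, and $0\le y_i\le\rho s^2/\gamma$.

These properties hold for $k=1$. Whenever they hold, $j\le Ks^2/\gamma$, and the choice of $s$ gives

$$\rho s^2(j+1)\le\rho Ks^4/\gamma+\rho s^2\le s^\theta/2.\tag{18}$$

Step 1 returns $x^k=(0,s,\lambda)$, where $\lambda$ minimizes $y^\top\lambda+\frac\rho2\|\lambda\|^2$ over the unit simplex on the first $k$ coordinates. By the optimality conditions, there is an $h>0$ such that

$$y_i+\rho\lambda_i=\max\{y_i,h\}\quad(i\le k),$$

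and this value equals $h$ when $\lambda_i>0$.

The linear objective $g^k$ has the value $\rho s^2(j+1)+y_i+\rho\lambda_i$ at $p_i$ for $i\ge1$, and the value $s^\theta$ at $p_0$. By (18), its minimizers over $X$ are exactly the points $p_i$ with $i>k$. Hence

$$\Gamma_k=h,\qquad v_k=h+\rho s^2 .$$

A serious step requires $h\le\rho s^2(1-\gamma)/\gamma$. It raises the bound by $\rho s^2$ and replaces $y$ by $y+\rho\lambda$. Both kinds of step therefore preserve the stated properties.

For $k=1$ we have $h=\rho$, so $v_1\le2\rho$. For $k=K$, the form of $x^K$ gives $\|r^K\|\ge s$ and $f(x^K)=0$, and (18) gives $\check\phi^K\le s^\theta/2$. ∎

## 5 Conclusion and future work

The existence of a dual solution is needed in the convergence theorem of [1] only for the convergence of the multipliers. Feasibility alone gives convergence of the bounds and optimality of all primal limit points. Because the termination quantity $v_k$ is monotone up to a constant, the rates hold for the current iterate, whether it comes from a serious step or a null step. Section 2 uses only (3), so its results also apply to the serious steps of fixed-penalty proximal bundle methods for the dual of (1), including the method of [4].

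Several questions remain open. The instances of Section 4 grow in dimension with $K$, so they do not determine the best rate on a fixed instance. The factor $9/\gamma^4$ has not been optimized. Finally, like the proof in [1], our analysis keeps $\rho$ fixed and does not cover rules that change the penalty during null steps.

## References

1. N. Boland, J. Christiansen, B. Dandurand, A. Eberhard, F. Oliveira: A parallelizable augmented Lagrangian method applied to large-scale non-convex-constrained optimization problems. arXiv:1702.00526 (2017).
2. K. C. Kiwiel: Efficiency of proximal bundle methods. J. Optim. Theory Appl. 104 (2000).
3. M. Díaz, B. Grimmer: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. 33 (2023).
4. F.-Y. Liao, Y. Zheng: A bundle-based augmented Lagrangian framework: algorithm, convergence, and primal-dual principles. arXiv:2502.08835 (2025).
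5. J.-B. Hiriart-Urruty, C. Lemaréchal: Convex Analysis and Minimization Algorithms II. Springer (1993).
6. S. Feltenmark, K. C. Kiwiel: Dual applications of proximal bundle methods, including Lagrangian relaxation of nonconvex problems. SIAM J. Optim. 10 (2000).
7. A. Yurtsever, O. Fercoq, V. Cevher: A conditional-gradient-based augmented Lagrangian framework. ICML (2019).
8. O. Güler: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29 (1991).
9. Y.-F. Liu, X. Liu, S. Ma: On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. arXiv:1603.05738 (2016).
10. R. Andrews, J. Carpentier, A. Taylor: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. Preprint (2025).
11. Z. Lin, Z. Zhang: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026).
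12. O. Shamir, T. Zhang: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML (2013).
13. J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer (1998).
14. G. Gidel, F. Pedregosa, S. Lacoste-Julien: Frank-Wolfe splitting via augmented Lagrangian method. AISTATS (2018).
15. A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952).
16. M. Jaggi: Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML (2013).
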